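# On the Instability of Nesterov's ODE: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Ochoa, Abdelgalil and Poveda on the instability of Nesterov's ODE under a linear non-conservative vector field. As printed, the theorem is false in every dimension $n\ge3$, and we give explicit counterexamples. We prove its conclusion for every matrix in its scope for which that conclusion is true. The proof differentiates one quadratic function, and needs no averaging, Floquet theory or special functions. We also repair the original hypotheses, with an explicit threshold, and shorten the proof of the accompanying theorem on restarting.

## I. Introduction

Nesterov's ODE [1] models accelerated gradient descent in continuous time. In the form considered in [2], it reads
$$
\ddot x+\frac3\tau\dot x+\mathcal G(x)=0,\qquad \tau=T_0+\eta t,\tag{1}
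$$
with $x\in\mathbb R^n$, $t\ge0$, $T_0>0$ and $\eta\in(0,1]$. Convergence can fail when $\mathcal G$ is not a gradient. Planar rotations were examined in [3, Sec. 6], and non-potential games in [4].

To explain this failure, Ochoa, Abdelgalil and Poveda take $\mathcal G(x)=Qx$ and split $Q$ into its symmetric part $Q_s$ and its skew-symmetric part $Q_a$. Their main theorem, with its standing assumption written out, is the following.

**Claim 1.1** ([2, Thm. 4.2]). Let $Q_s\succ0$ and $\|Q_a\|^2\le\|Q_s\|$. Assume that:

- (i) $Q_a$ has no zero entry off the diagonal;
- (ii) the square roots of the eigenvalues of $Q_s$ are rational multiples of one number;
- (iii) $Q_s$ has exactly one repeated eigenvalue.

Then the origin is unstable for (1), for every $\eta\in(0,1]$. □

The norm inequality is the scaling condition of [2, Assumption 3.2], read with the smallest Lipschitz constants. Our counterexamples satisfy it, and our theorems do not need it.

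The argument in [2] combines a pullback along a periodic flow, averaging and Floquet theory. The closest and shortest alternative known to us is due to Paek [5, Thm. 3]. For $\eta=1$, Paek shows that an eigenvalue of $Q$ outside $[0,\infty)$ causes instability. That proof solves each modal equation in Bessel functions and invokes the complex asymptotics of Hankel functions. The spectral criterion is therefore not new. However, [5] does not relate it to conditions (i)–(iii), and leaves open the case of a real spectrum with Jordan blocks.

Our first contribution is a proof of this criterion, for all $\eta$, from a single differential inequality (Theorem 3.1). For $Q_s\succ0$, we also show that the criterion is *necessary* for the conclusion of Claim 1.1 (Theorem 3.3). The short proof thus covers every true instance of the claim.

Our second contribution is a correction. Claim 1.1 cannot be proved verbatim, because
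$$
Q=\begin{pmatrix}101&4&8\\0&104&16\\0&0&116\end{pmatrix}\tag{2}
$$
meets all its hypotheses and makes the origin stable. The phenomenon described in [2] does occur, and Theorem 4.2 gives valid conditions for it in terms of $Q_s$ and $Q_a$.

Section II fixes notation, Section III gives the short proof, and Section IV repairs the hypotheses. Section V, which is independent of the rest, treats restarting. Section VI verifies the counterexamples, and Section VII concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Except in Section V, $\mathcal G(x)=Qx$ with $Q\in\mathbb R^{n\times n}$ and $n\ge2$. Section IV uses the following textbook result.

**Theorem 2.1** (Schur [6, Thm. 2.3.1]). If a real square matrix $Q$ has only real eigenvalues, then $U^\top QU$ is upper triangular for some real orthogonal $U$. □

**Definition 2.2.** The origin is *stable* for (1) if for every $\epsilon>0$ there is $\delta>0$ such that $|(x,\dot x)(0)|<\delta$ implies $|(x,\dot x)(t)|\le\epsilon$ for all $t\ge0$. Otherwise it is *unstable*. □

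As in [2, Sec. III], the clock starts at $\tau(0)=T_0$. By linearity, the origin is unstable exactly when $(x,\dot x)$ is unbounded for some solution. Indeed, an unbounded solution can be scaled to start arbitrarily near the origin. If all solutions are bounded, so is the fundamental matrix.

## III. Nesterov's ODE: Analysis via a Chetaev Function

The product of position and velocity is the classical test function in the instability method of Lyapunov and Chetaev (see [7, Sec. 8] for the method). We apply it to one complex mode, after multiplying the position by a suitable complex number.

**Theorem 3.1.** If $Q$ has an eigenvalue $\lambda\notin[0,\infty)$, then the origin is unstable for (1), for all $\eta>0$ and $T_0>0$. □

*Proof.* Write $\lambda=-\mu^2$ with $\sigma:=\operatorname{Re}\mu>0$, and let $v\in\mathbb C^n$ be an eigenvector for $\lambda$. Let $z$ solve
$$
\ddot z=\mu^2z-\frac3\tau\dot z,\qquad z(0)=1,\quad\dot z(0)=\mu .
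$$
Since $Q$ is real, $\operatorname{Re}(zv)$ and $\operatorname{Im}(zv)$ solve (1). The function $W:=\operatorname{Re}(\overline{\mu z}\,\dot z)$ satisfies
$$
\dot W=\sigma\big(|\dot z|^2+|\mu z|^2\big)-\frac3\tau W\ \ge\ \Big(2\sigma-\frac3\tau\Big)W .
$$
Integrating from $W(0)=|\mu|^2$ gives
$$
|\mu z|\,|\dot z|\ \ge\ W\ \ge\ |\mu|^2e^{2\sigma t}\,(T_0/\tau)^{3/\eta}\ \longrightarrow\ \infty.\tag{3}
$$
Hence $(x,\dot x)$ is unbounded for at least one of the two real solutions. ∎

**Remark 3.2.** The position itself is unbounded. Integrating $\frac{d}{dt}(\tau^{3/\eta}\dot z)=\mu^2\tau^{3/\eta}z$ gives $|\dot z(t)|\le|\mu|+|\mu|^2\int_0^t|z|$. A bounded $z$ would therefore force $W=O(t)$, contradicting (3). □

The instability proof is now complete. The next result shows that it misses no case.

**Theorem 3.3.** Let $Q_s\succ0$, and let $d$ be the size of the largest Jordan block of $Q$. For a given $\eta$, the origin is unstable if and only if $Q$ has a non-real eigenvalue or $2\eta(d-1)>3$. Consequently, the origin is unstable for every $\eta\in(0,1]$ if and only if $Q$ has a non-real eigenvalue. □

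*Proof.* By Theorem 3.1, we may assume that all eigenvalues are real. They are then positive, since $\lambda|v|^2=v^\top Q_sv$ for a real eigenvector $v$. A real change of basis splits (1) into Jordan blocks. By Lemma A.1, all solutions are bounded exactly when $d-1\le3/(2\eta)$. This inequality holds for all small $\eta$, which gives the last assertion. ∎

## IV. Instability under Small Skew-Symmetric Terms

We now give a condition in terms of $Q_s$ and $Q_a$. Fix an eigenvalue $q$ of $Q_s$, and let $P$ be the orthogonal projection onto its eigenspace. Let $g>0$ be any number such that all other eigenvalues of $Q_s$ are at distance at least $g$ from $q$.

The next lemma compares $Q_a$ with $Q_s$ through the triangular form, an idea also found in Kahan's work [8].

**Lemma 4.1.** If all eigenvalues of $Q$ are real, then $g\|PQ_aP\|\le2(n-2)\|Q_a\|^2$. □

*Proof.* By Theorem 2.1, we may take $Q$ upper triangular. Put $S:=Q_s-qI$, so that $SP=0$. Then $Q_a$ agrees with $S$ above the diagonal and with $-S$ below it. Let $E_k$ be the projection onto the first $k$ coordinates. Comparing entries gives
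$$
Q_a=\sum_{k=2}^n\big(E_{k-1}SE_k-E_kSE_{k-1}\big),\tag{4}
$$
$$
E_kS-SE_k=E_kQ_a(I-E_k)+(I-E_k)Q_aE_k.\tag{5}
$$
The right side of (5) consists of the two off-diagonal blocks of $Q_a$, so its norm is at most $\|Q_a\|$. Multiplying (5) by $P$ on the right yields $\|SE_kP\|\le\|Q_a\|$.

The pseudoinverse $S^+$ satisfies $S=SS^+S$ and $\|S^+\|\le1/g$. Therefore
$$
PE_jSE_kP=(SE_jP)^\top S^+(SE_kP)
$$
has norm at most $\|Q_a\|^2/g$, and it vanishes if $j=n$ or $k=n$. Multiplying (4) by $P$ on both sides leaves $2(n-2)$ such terms. ∎

**Theorem 4.2** (Corrected form of Claim 1.1). If
$$
g\,\|PQ_aP\|>2(n-2)\|Q_a\|^2,\tag{6}
$$
then the origin is unstable for every $\eta>0$. In particular:

- (a) Claim 1.1 holds as printed when $Q_s$ is a multiple of $I$, and hence when $n=2$.
- (b) Let $\hat Q_s$ be symmetric and $\hat Q_a$ skew-symmetric, with $P\hat Q_aP\ne0$ for some eigenprojection $P$ of $\hat Q_s$. Then $Q=\ell(\hat Q_s+\varepsilon\hat Q_a)$ gives instability for all $\ell>0$ and all sufficiently small $\varepsilon>0$. □

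*Proof.* By Lemma 4.1, $Q$ has a non-real eigenvalue, so Theorem 3.1 applies.

In (a), we have $P=I$, condition (i) gives $Q_a\ne0$, and $g$ can be taken arbitrarily large. For $n=2$, condition (iii) forces $Q_s$ to be a multiple of $I$.

In (b), take $g$ proportional to $\ell$. The left side of (6) is then a positive constant times $\ell^2\varepsilon$, and the right side is a constant times $\ell^2\varepsilon^2$. ∎

**Remark 4.3.** Part (b), with $\varepsilon=\ell^{-1/2}$, is the regime addressed by averaging in [2]. When $\hat Q_s$ is diagonal, conditions (i) and (iii) give $P\hat Q_aP\neq0$. Neither condition (ii) nor the uniqueness of the repeated eigenvalue is needed.

For undamped systems, destabilization of a repeated frequency by small skew-symmetric forces is well known. It goes back to Merkin's theorem and its extensions [9], [10]. Lemma 4.1 gives a direct proof with an explicit range of $\varepsilon$. □

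## V. Recovering Stability via Restarting

The second theorem of [2] is true as stated, and its proof can be shortened. Let $\mathcal G=\nabla J+R$, where $\nabla J$ is Lipschitz and $\kappa_J$-strongly monotone, and $R$ is monotone and $\ell_K$-Lipschitz. Let $x^\star$ be the unique zero of $\mathcal G$.

The state $\chi=(x,p,\tau)$, with $p=\dot x$, follows the ODE in (1) with $\dot\tau=\eta$ while $\tau\in[T_0,T]$. At $\tau=T$ it jumps to $(x,0,T_0)$. Here any $\tau(0)\in[T_0,T]$ is allowed. We write $\chi(t,j)$ for the state at time $t$ after $j$ jumps, and $|\chi|_{\mathcal A}:=|(x-x^\star,p)|$.

**Theorem 5.1.** Let $\eta\in(0,1)$ and
$$
T_0^2+4\eta^2/\kappa_J<T^2\le12\kappa_J\eta(1-\eta)/\ell_K^2.\tag{7}
$$
Then there are $c_1,c_2,\rho>0$ such that all solutions satisfy
$$
|\chi(t,j)|_{\mathcal A}\le c_1e^{-c_2(t+j)}|\chi(0,0)|_{\mathcal A}.
$$
Moreover, for each compact set of initial states there is $M>0$ such that $J(x)-J(x^\star)$ and $|\mathcal G(x)|^2$ are both at most $MT^2e^{-\rho j}/\tau^2$. □

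This contains [2, Thm. 5.1], which has the same lower bound on $T$ and assumes $T\le2\min\{3(1-\eta),\kappa_J\eta\}/\ell_K$. We use the Lyapunov function of [2], rescaled and with its squares regrouped. We also shift $J$, because the equality $\nabla J(x^\star)=0$ used there need not hold.

*Proof.* Translate $x^\star$ to $0$. Set
$$
F(x):=J(x)-J(0)-\langle\nabla J(0),x\rangle,\qquad N:=\mathcal G-\nabla F=R-R(0).
$$
The hypotheses give
$$
F\ge\tfrac{\kappa_J}2|x|^2,\qquad\langle x,\mathcal G\rangle-F\ge\tfrac{\kappa_J}2|x|^2,\qquad|N|\le\ell_K|x|.
$$
With $u:=\tau p+2\eta x$, define
$$
V:=\tfrac12|u|^2+3\eta(1-\eta)|x|^2+\tau^2F(x).
$$
For $\tau\in[T_0,T]$, this function lies between two positive multiples of $|\chi|_{\mathcal A}^2$.

*Step 1 (Flows).* Since $\dot u=-3(1-\eta)p-\tau\mathcal G$, we have
$$
\begin{aligned}
\dot V/\tau&=-3(1-\eta)|p|^2-2\eta\big(\langle x,\mathcal G\rangle-F\big)-\tau\langle p,N\rangle\\
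&\le-3(1-\eta)|p|^2-\eta\kappa_J|x|^2+T\ell_K|p||x|\le0 .
\end{aligned}
$$
The last inequality follows from the upper bound in (7).

*Step 2 (Jumps).* A jump lowers $V$ by
$$
\tfrac12|u|^2-2\eta^2|x|^2+(T^2-T_0^2)F\ \ge\ \tfrac12|u|^2+\tfrac12\big(\kappa_J(T^2-T_0^2)-4\eta^2\big)|x|^2 .
$$
By the lower bound in (7), this is at least $(1-e^{-2\rho})V$ for some $\rho>0$.

*Step 3 (Decay).* It follows that $|\chi(t,j)|_{\mathcal A}\le Ce^{-\rho j}|\chi(0,0)|_{\mathcal A}$ for a constant $C$. Since $t\le(j+1)(T-T_0)/\eta$, the first assertion holds. Solutions from a compact set stay in a ball, on which $J$ and $|\mathcal G|^2$ are Lipschitz. Together with $T/\tau\ge1$, this gives the second assertion. ∎

## VI. Counterexamples

Suppose that $Q$ has distinct positive eigenvalues. In a real eigenbasis, (1) splits into scalar equations $\ddot z+\frac3\tau\dot z+\lambda z=0$. The usual modal energy, also used in [5], satisfies
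$$
\frac d{dt}\big(\dot z^2+\lambda z^2\big)=-\frac6\tau\dot z^2\le0 .
$$
The origin is therefore stable for every $\eta$, uniformly in the initial value of $\tau$. All matrices below are of this kind.

**Example 6.1** (Every dimension $n\ge3$). Let $q>0$, and let $v\in\mathbb R^n$ have distinct positive entries. Define an upper triangular matrix by
$$
Q_{ii}=q+v_i^2,\qquad Q_{ij}=2v_iv_j\quad(i<j).
$$
Its eigenvalues are distinct and positive, so the origin is stable. The off-diagonal entries of $Q_a$ are $\pm v_iv_j\ne0$, which gives (i). The matrix $Q_s=qI+vv^\top$ has the eigenvalue $q$ with multiplicity $n-1$ and the simple eigenvalue $q+|v|^2$, which gives (iii).

Take $q=1$ and $|v|^2=3$. The eigenvalues of $Q_s$ are then $1$ and $4$, which gives (ii). As $v\to(0,\dots,0,\sqrt3)$ we have $Q_a\to0$, so the norm condition also holds for suitable $v$. Thus Claim 1.1 fails for every $n\ge3$.

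The matrix (2) corresponds to $q=100$ and $v=(1,2,4)$. There $Q_s$ has eigenvalues $10^2,10^2,11^2$, and $\|Q_a\|^2=2^2+4^2+8^2=84\le121$. □

**Example 6.2** (Every small $\varepsilon$). Let $v=(1,1,1)$, $w=(-1,0,1)$ and
$$
Q=I+vv^\top+\varepsilon\,(vw^\top-wv^\top),\qquad0<\varepsilon\le\tfrac12 .
$$
Here $Q_s$ has eigenvalues $1,1,4$, while $(Q_a)_{ij}=\varepsilon(j-i)$ and $\|Q_a\|^2=6\varepsilon^2<4$. All hypotheses of Claim 1.1 hold.

The matrix $Q$ fixes $(1,-2,1)$, and it satisfies $Qv=4v-3\varepsilon w$ and $Qw=2\varepsilon v+w$. Its eigenvalues are therefore $1$ and $\frac12\big(5\pm\sqrt{9-24\varepsilon^2}\big)$. These are distinct and positive, so the origin is stable. □

**Remark 6.3.** The examples locate two separate gaps in the proof of [2, Thm. 4.2].

Step 2 of that proof uses condition (i) after diagonalizing $Q_s$, but (i) depends on the basis. In Example 6.2, condition (i) holds and yet $PQ_aP=0$.

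Step 3 transfers instability from the averaged system without a smallness condition. For (2), the vectors $a=(2,-1,0)$ and $b=(0,2,-1)$ lie in the repeated eigenspace, and $a^\top Q_ab=8$. Thus $PQ_aP\neq0$, as Step 2 requires, and the origin is still stable.

Condition (6) closes both gaps. □

## VII. Conclusions and Future Directions

For a strongly monotone linear field, Nesterov's ODE is unstable for all $\eta\in(0,1]$ exactly when its matrix has a non-real eigenvalue. One differential inequality proves the instability. The hypotheses in [2] guarantee such an eigenvalue only in dimension two, whereas (6) guarantees one in every dimension. We have not determined the best dependence on $n$ in (6), nor addressed instability for nonlinear fields.

## Appendix A. An Auxiliary Lemma

This lemma is used only in Theorem 3.3. Its proof follows the standard Liouville substitution and variation of constants.

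**Lemma A.1.** Let $Q$ be a Jordan block of size $m$ with eigenvalue $\omega^2$, where $\omega>0$, and put $r:=3/(2\eta)$. Every solution of (1) satisfies $|(x,\dot x)|=O(\tau^{m-1-r})$ as $t\to\infty$, and some solution has exactly this order. □

*Proof.* Order the coordinates so that $(Qx)_k=\omega^2x_k+x_{k-1}$, with $x_0:=0$. Then $y:=\tau^rx$ satisfies
$$
\ddot y_k+\omega^2y_k=c\,\tau^{-2}y_k-y_{k-1},\qquad c:=\tfrac94-\tfrac{3\eta}2 .
$$
Set $\xi_k:=e^{-i\omega t}(\dot y_k+i\omega y_k)$. Since $\dot y=\tau^r(\dot x+\frac3{2\tau}x)$, the norm $|\xi|$ lies between two positive multiples of $\tau^r|(x,\dot x)|$. Using $\omega y_k=\operatorname{Im}(e^{i\omega t}\xi_k)$, we obtain
$$
\dot\xi_k=\frac i{2\omega}\big(\xi_{k-1}-e^{-2i\omega t}\,\overline{\xi_{k-1}}\big)+h_k,\qquad|h_k|\le\frac{|c|}{\omega\tau^2}|\xi_k|.\tag{8}
$$
Because $\tau^{-2}$ is integrable, Grönwall's inequality gives a constant $C$ with
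$$
|\xi_k(t)|\le C\Big(|\xi_k(0)|+\int_0^t|\xi_{k-1}|\Big).
$$
Induction from $\xi_0=0$ yields $\xi_k=O(\tau^{k-1})$, which is the upper bound.

Now choose $\xi_1(0)\ne0$. Since $\dot\xi_1=h_1=O(\tau^{-2})$, the function $\xi_1$ has a limit $\beta_1$. Grönwall's inequality in reverse time gives $|\xi_1(0)|\le C|\xi_1(t)|$, so $\beta_1\neq0$.

Suppose that $k<m$ and $\xi_k=(\beta_k+o(1))t^{k-1}$ with $\beta_k\ne0$. We have $h_{k+1}=O(\tau^{k-2})$, and integration by parts gives $\int_0^ts^{k-1}e^{-2i\omega s}\,ds=O(\tau^{k-1})$. Integrating (8) therefore gives
$$
\xi_{k+1}=\Big(\frac{i\beta_k}{2\omega k}+o(1)\Big)t^k .
$$
By induction, $\xi_m/t^{m-1}$ has a nonzero limit, which is the lower bound. ∎
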